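# ONE-VS-REST GUARANTEES FOR EVERY CLASS WITHOUT SPLITTING THE PRIVACY BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private classifier can have small total error and still lose a rare class entirely. Training a detector for each of the $C$ classes gives classwise guarantees, but every record then enters $C$ problems that share one privacy budget. We show that the budget need not be divided if the classifier may abstain.

Given finite detector families $H_1,\dots,H_C$, we release one $\varepsilon$-differentially private classifier. On every dataset, with probability $1-\beta$, every class $c$ has at most $(2/\varepsilon)\log(2C|H_c|/\beta)$ more one-vs-rest training errors than its best detector. For $|H_c|\ge C$ and constant $\beta$, this is within a constant factor of a worst-case lower bound for learning that class alone.

For $N$ i.i.d. records and $\varepsilon\le1$, a weighted version gives each class expected excess risk $O(\sqrt{R_c^\star k_c/N}+k_c/(\varepsilon N))$. Here $R_c^\star$ is the best risk in $H_c$ and $k_c=\log|H_c|+\log N\log(C\log N)$.

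These two mechanisms are not computationally efficient. For features in the unit ball, we give a polynomial-time $\rho$-zCDP algorithm. With probability $1-\beta$, it makes $O(\gamma^{-2}\sqrt{\log(NC/\beta)/\rho})$ training errors on every class that a linear detector separates from the rest with margin $\gamma$. In contrast, selecting one detector per class can cost $\Omega(C/\varepsilon)$ errors per class.

## 1 INTRODUCTION

Prototype classifiers suit differential privacy because a record affects only its own class, so every class is estimated with the whole privacy budget (Wahdany et al., 2025). Anonymous (2026) shows that noisy prototypes penalize rare classes, and proposes two classifiers, PDC and PRDC, that correct the penalty. However, class sums do not determine a separating boundary, even without noise (Section 5).

A one-vs-rest detector can learn the boundary because it uses the other classes as negative examples. Each record then enters $C$ problems, and composition multiplies the privacy error by $C$ or $\sqrt C$. Joint training avoids composition, but its usual guarantees concern the total error, all of which may fall on rare classes. We ask whether every class can have both the whole budget and the accuracy of a detector trained against the rest.

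For finite detector families it can, up to a factor of two and an additive $O(\log C)/\varepsilon$. Our classifier is a program whose instructions each overwrite the region of one class. When two classes claim the same input, both claims are cancelled. At least one claim was wrong, so cancellation never increases the total one-vs-rest error. Any improvement available to one class is therefore also an improvement of the total.

We sample a program of unbounded length with a single exponential mechanism. Appending an instruction costs little prior mass, so no class can improve much on the sampled program. The resulting bound does not depend on the input domain, the imbalance ratio, or the difficulty of the other classes.

Optimal test error requires a further step, because different classes need different amounts of regularization. We assign each class a temperature and let claims cancel in proportion to these temperatures. Each temperature is evaluated on its own records, with costs tilted to absorb overfitting. Every class then attains the usual binary rate in expectation, with a polylogarithmic term added to its complexity.

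For linear detectors on frozen features, we give a polynomial-time perceptron in which each record updates at most two detectors per round. Its training error on separable classes matches a high-dimensional lower bound that holds even when all features are public.

## 2 Classwise Errors and Private Programs

### 2.1 Learning setting

The dataset is $D=\{(x_i,y_i)\}_{i=1}^N$, with $x_i\in\mathcal X$, $y_i\in[C]$ and $C\ge2$. Class $c$ has $n_c$ records. Two datasets are neighbors when one is the other plus a record.

A mechanism is $\varepsilon$-DP if neighbors change the probability of any event by a factor of at most $e^\varepsilon$. It is $\rho$-zCDP if their output laws have Rényi divergence at most $\rho a$ at every order $a>1$. Some constructions use a public bound $\bar N\ge\max\{N,2\}$, and they remain private if this bound is wrong.

A *classifier* $f$ predicts $c$ at $x$ with probability $f_c(x)$ and abstains with probability $1-\sum_cf_c(x)\ge0$. A *detector* is a map $h:\mathcal X\to\{0,1\}$. Put $\chi_c(y)=1$ if $y=c$ and $\chi_c(y)=-1$ otherwise. For $q\in[0,1]$, define

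$$\ell_c(q,y)=|q-\mathbf 1\{y=c\}|=\mathbf 1\{y=c\}-q\chi_c(y),\qquad e_c(f)=\sum_i\ell_c(f_c(x_i),y_i).\tag{1}$$

Thus $e_c$ counts the false positives and false negatives of class $c$. Under a data distribution, the risk is $R_c(f)=\mathbb E\,\ell_c(f_c(x),y)$. We define $e_c(h)$ and $R_c(h)$ likewise, and write $e_c(Q)$ and $R_c(Q)$ for their averages over $h\sim Q$.

For a deterministic classifier, the training recall and F1 score of a nonempty class are both at least $1-e_c(f)/n_c$. Bounds on all the $e_c$ therefore control balanced accuracy and Macro-F1.

Abstention is needed for our comparison. Suppose all inputs coincide and $C\ge3$ labels are equally frequent. The zero detectors make $N$ errors in total, whereas any classifier that always predicts makes $2N(1-1/C)$. Filling in abstentions afterwards never lowers recall.

### 2.2 Sampling a program

Each class has a public prior $\nu_c$ on a measurable family of detectors. An *instruction* is a pair $(c,h)$, and a *program* $\omega$ is a finite sequence of instructions.

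Under the prior $\Pi$, a program has length $k\ge0$ with probability $2^{-k-1}$. Its instructions are independent, with $c$ uniform and $h\sim\nu_c$. Given a bounded cost $\psi_\omega(z)$ for each record $z$, we sample from

$$P_D(d\omega)\propto e^{-\mathcal E(\omega)}\,\Pi(d\omega),\qquad \mathcal E(\omega)=\sum_{z\in D}\psi_\omega(z).\tag{2}$$

**Proposition 1** (Privacy). *If $\omega\mapsto\psi_\omega(z)$ takes values in an interval of length $\varepsilon$, then $dP_{D+z}/dP_D\in[e^{-\varepsilon},e^{\varepsilon}]$. If this holds for every $z$, the release is $\varepsilon$-DP.*

Indeed, the ratio equals $e^{-\psi_\omega(z)}$ divided by its mean under $P_D$. This is the exponential mechanism (McSherry & Talwar, 2007).

## 3 Classifiers That Resolve Competing Claims

### 3.1 Cancellation programs

A program keeps a set $S(x)$ of at most one class at each input, initially empty. The instruction $(c,h)$ acts in two steps:

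1. Put $c$ in $S(x)$ if $h(x)=1$, and remove it otherwise.
2. If $S(x)$ now contains two classes, empty it.

The classifier $f^\omega$ predicts the class in $S(x)$ and abstains if there is none. The *cancellation mechanism* samples from Equation (2) with

$$\psi_\omega(x,y)=\frac\varepsilon2\sum_c\ell_c(f^\omega_c(x),y).\tag{3}$$

The sum is $0$, $1$ or $2$, so the release is $\varepsilon$-DP.

### 3.2 Weighted cancellation

Let $\varepsilon\le1$, and put

$$J=\lceil\log_2\bar N\rceil,\qquad \varepsilon_j=2^{-j}\varepsilon/16\quad(0\le j\le J),\qquad \Lambda=(J+1)\log\big(2C(J+1)\big).$$

Send each record independently and uniformly to one of three stages.

**Candidates.** On the first part, run the cancellation mechanism independently with each budget $\varepsilon_j$. This gives classifiers $f^0,\dots,f^J$.

**Temperatures.** On the second part, release $\widehat e_c=e_c(f^0)+\mathrm{Lap}(2/\varepsilon)$ for every $c$. Let $j(c)$ be the smallest $j$ with $\varepsilon_j^2\widehat e_c\le\Lambda$, or $J$ if there is none. The inverse temperature of class $c$ is $\eta_c=\varepsilon_{j(c)}$.

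**Merging.** Give class $c$ the uniform prior on the detectors $f^0_c,\dots,f^J_c$. A program now keeps masses $m_c(x)\in[0,\eta_c]$, initially zero. The instruction $(c,h)$ sets $m_c(x)=\eta_ch(x)$. If two masses are then positive, it subtracts the smaller from both. At most one mass stays positive, so $f_c=m_c/\eta_c$ is a classifier.

Tag each record of the third part with an independent uniform $j\in\{0,\dots,J\}$. Output the classifier of a program sampled from Equation (2) with

$$\psi_\omega(x,y,j)=\sum_{c:\,j(c)=j}m_c(x)a_c(y),\qquad a_c(y)=\begin{cases}e^{3\eta_c},&y\ne c,\\-e^{-3\eta_c},&y=c.\end{cases}\tag{4}$$

### 3.3 Priority perceptron

Now let $x\in\mathbb R^d$ with $\|x\|_2\le1$. Put

$$L=\log\frac{3\bar NC}{\beta},\quad\sigma^2=\frac3\rho,\quad\alpha=\frac{\sqrt L}{\sigma},\quad T=\left\lceil\max\left\{\alpha\bar N,\frac{2\bar N^2}{\sigma^2}\right\}\right\rceil.$$

Class $c$ has a weight vector $w_c$ and a scalar $b_c$, both initially zero. Its priority is $\lambda_c=e^{\alpha b_c}$. For a set of classes $U$, let $\mathrm{top}(U)$ be its two members of highest priority, or $U$ itself if $|U|\le2$. Ties are broken by index.

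In each round, the claimants at $x$ are $S(x)=\{c:w_c^\top x>0\}$. The round's classifier $q$ chooses among $\mathrm{top}(S(x))$ with probability proportional to priority. It abstains if there is no claimant.

The detectors that are wrong on record $i$ form the set $S(x_i)\triangle\{y_i\}$. The record updates only those in $B_i=\mathrm{top}(S(x_i)\triangle\{y_i\})$:

$$\begin{aligned}w_c&\leftarrow w_c+\frac1T\sum_{i:\,c\in B_i}\chi_c(y_i)x_i+\mathcal N(0,\sigma^2I_d/T),\\ b_c&\leftarrow b_c+\frac1T\sum_i\big[\ell_c(q_c(x_i),y_i)-\mathbf 1\{c\in B_i\}\big]+\mathcal N(0,\sigma^2/T).\end{aligned}\tag{5}$$

All noises are independent. A class gains priority when it suffers more errors than its own detector is updated for. The output $f$ is the average of the $T$ round classifiers. Training takes $O(T\bar NCd)$ arithmetic operations.

## 4 Recovery of Single-Class Error Rates

We bound the training errors first, then the population risks, and then the errors of the efficient algorithm. Appendix A contains the proofs.

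### 4.1 Training error of every class

**Theorem 2** (Classwise oracle inequality). *For every dataset, all priors, $\varepsilon>0$ and $\beta\in(0,1)$, the cancellation mechanism satisfies the following with probability at least $1-\beta$. For all classes $c$ and all distributions $Q$ on detectors,*

$$e_c(f)\le e_c(Q)+\frac2\varepsilon\left[\mathrm{KL}(Q\|\nu_c)+\log\frac{2C}\beta\right].\tag{6}$$

*For fixed $c$ and $Q$, the expectation $\mathbb E\,e_c(f)$ obeys the same bound with $\beta=1$. In particular, uniform priors on finite families give, with probability at least $1-\beta$,*

$$e_c(f)\le\min_{h\in H_c}e_c(h)+\frac2\varepsilon\log\frac{2C|H_c|}\beta\quad\text{for all }c.\tag{7}$$

The best detectors may overlap and may have large errors. For comparison, spending the whole budget on class $c$ alone gives the standard bound $\varepsilon^{-1}\log(|H_c|/\beta)$, with no guarantee for any other class.

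Table 1: Excess training errors guaranteed for all classes at once, for $|H_c|=|H|\ge C$, $\varepsilon\le1$ and constant $\beta$.

| Method | Privacy | Excess errors of class $c$ |
|---|---|---|
| Composed exponential mechanisms | $\varepsilon$ | $O(C\log\lvert H\rvert/\varepsilon)$ |
| Composed exponential mechanisms | $(\varepsilon,\delta)$ | $O(\sqrt{C\log(1/\delta)}\,\log\lvert H\rvert/\varepsilon)$ |
| Cancellation mechanism | $\varepsilon$ | $O(\log\lvert H\rvert/\varepsilon)$ |
| Worst-case lower bound, one class alone | $\varepsilon$ | $\Omega(\log\lvert H\rvert/\varepsilon)$ |

**Corollary 3** (Choices of prior). *On the event in Theorem 2, the following bounds hold for each class that uses the corresponding prior.*

*(a) Frozen features. Let $\|x_i\|_2\le1$, and let $\nu_c$ be the law of $\mathbf 1\{w^\top x>0\}$ for $w\sim\mathcal N(0,I_d)$. For every $u\in\mathbb R^d$,*

$$e_c(f)\le\#\{i:\chi_c(y_i)u^\top x_i<1\}+1+\frac2\varepsilon\left[\|u\|_2^2\log\bar N+\log\frac{2C}\beta\right].$$

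*(b) Public bank. Let $\nu_c$ be uniform on balls with one of $G$ fixed radii, centered at a mean of $K$ of $M$ public features. The excess over the best such ball is at most $(2/\varepsilon)[K\log M+\log(2CG/\beta)]$.*

*(c) Any purely private learner. Suppose a possibly infinite family $H_c$ has a binary learner that uses $m\ge1$ examples and is $1$-DP under replacement. Suppose its error is at most $1/4$, with probability at least $1/2$, on every distribution labeled by a member of $H_c$. Then some prior, depending only on this learner and $\bar N$, gives excess $O([m\log\bar N+\log(C/\beta)]/\varepsilon)$ over $\min_{h\in H_c}e_c(h)$.*

**Mismatched banks.** PRDC can fall below PDC when its bank is unsuitable (Anonymous, 2026). With an equal mixture of priors (a) and (b), each class receives the better of the two bounds plus $(2/\varepsilon)\log2$. An unsuitable bank therefore weakens the guarantee by at most that amount.

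**Proposition 4** (Unequal costs and several labels). *Suppose each record has at most $s\ge1$ labels. Let class $c$ pay a public cost $\theta_c\in(0,1)$ per false positive and $1-\theta_c$ per false negative. An $\varepsilon$-DP mechanism releases a set-valued classifier that satisfies Theorem 2 for these costs, with $2s/\varepsilon$ in place of $2/\varepsilon$.*

The multiplicative overhead is thus the number of positive labels per record, however many detectors use that record as a negative example.

### 4.2 Population risk of every class

For $N$ i.i.d. records, Theorem 2 and the stability given by privacy imply

$$\mathbb E\,R_c(f)\le e^\varepsilon\left[R_c(Q)+\frac{2\,(\mathrm{KL}(Q\|\nu_c)+\log2C)}{\varepsilon(N+1)}\right].\tag{8}$$

A class with small risk favors a large $\varepsilon$ in this bound, while a class with large risk favors a small one. Weighted cancellation serves both.

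**Theorem 5** (Classwise excess risk). *For $0<\varepsilon\le1$, weighted cancellation is $\varepsilon$-DP. Given $N\le\bar N$ i.i.d. records from any distribution, it satisfies, for every class $c$ and every fixed $Q$,*

$$\mathbb E\,R_c(f)\le R_c(Q)+O\left(\sqrt{\frac{R_c(Q)\,k}N}+\frac k{\varepsilon N}\right),\qquad k=\mathrm{KL}(Q\|\nu_c)+\Lambda.\tag{9}$$

*The implied constant is absolute. The expectation is over the sample and the mechanism.*

The mechanism does not know the class frequencies or the optimal risks. For worst-case finite families with $\log|H_c|\ge\Lambda$, both terms are needed even to learn class $c$ alone (Section 5).

### 4.3 Linear detectors in polynomial time

Write $\mathcal L_c(u)=\sum_i\max\{0,1-\chi_c(y_i)u^\top x_i\}$ for the hinge loss of class $c$.

**Theorem 6** (Classwise hinge bound). *For features in the unit ball, the priority perceptron is $\rho$-zCDP. Put $\tau=7\sqrt{L/\rho}$. If $N\le\bar N$, then with probability at least $1-\beta$, for all $c$ and all $u\in\mathbb R^d$,*

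$$e_c(f)\le\mathcal L_c(u)+\|u\|_2\sqrt{\tau\mathcal L_c(u)}+\tau(\|u\|_2^2+1).\tag{10}$$

A class separated from the rest with margin $\gamma\le1$ has $\mathcal L_c(u)=0$ for some $u$ of norm $1/\gamma$. It suffers at most $2\tau/\gamma^2$ errors, whether or not the other classes are separable. The algorithm does not need to know the margins, and the bound does not depend on $d$.

## 5 Lower Bounds

### 5.1 One class alone

These bounds allow arbitrary classifiers and ask for accuracy on class 1 only. Appendix B contains the proofs.

**Proposition 7** (Single-class limits). *Let $m\ge1$ be an integer.*

*(a) Let $G\ge16$ be an integer. Put $n=\lfloor(\log G)/(8\varepsilon)\rfloor$ for $\varepsilon$-DP, or $n=\lfloor\sqrt{(\log G)/(16\rho)}\rfloor$ for $\rho$-zCDP, and assume $n\ge1$. There is a family $H_1$ of size $G^m$ and a collection of datasets of size $N=mGn$ with the following properties.*

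- *All the datasets have the same unit-norm features in $\mathbb R^{mG+1}$.*
- *Each has an error-free detector in $H_1$, and a vector $u$ with $\mathcal L_1(u)=0$ and $\|u\|_2^2\le10m$.*
- *Every private mechanism has $\mathbb E\,e_1(f)\ge mn/2$ on one of them.*

*(b) If $m\le4\varepsilon N$, there is a family of size $2^m$ for which every $\varepsilon$-DP learner has $\mathbb E\,R_1(f)\ge m/(16\varepsilon N)$ on some distribution with optimal risk zero.*

Part (a) gives $\Omega(\log|H_1|/\varepsilon)$, which matches Equation (7) when $|H_1|\ge C$ and $\beta$ is constant.

For large $G$ we have $G\ge mn$, so $\log N\le2\log G$. The zCDP bound then becomes $\Omega(\gamma^{-2}\sqrt{\log N/\rho})$ with $\gamma^{-2}=10m$. This matches Theorem 6 when $C\le N=\bar N$ and $\beta$ is constant. Since the features are fixed, even a bank containing every training feature cannot improve these worst-case rates.

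Part (b) gives the privacy term in Equation (9). The statistical term is needed without privacy. For a family that shatters $m\ge2$ points, optimal risk $R\le1/4$ and $N\ge5m/R$, the minimax expected excess risk is $\Omega(\sqrt{Rm/N})$ (Devroye & Lugosi, 1995).

### 5.2 Simpler releases

**Proposition 8** (One detector per class). *Put $n=\lfloor(C-1)/(8\varepsilon)\rfloor$ for $\varepsilon$-DP, or $n=\lfloor\sqrt{(C-1)/(8\rho)}\rfloor$ for $\rho$-zCDP. There are families with $|H_c|\le2$ such that every private mechanism that outputs $h_c\in H_c$ for all $c$ has*

$$\frac1{C-1}\sum_{c<C}\mathbb E\,e_c(h_c)\ge\frac n4$$

*on some dataset where every class has an error-free detector.*

On the same instances, Theorem 2 gives $O(\log C/\varepsilon)$. Allowing outputs outside the given families thus improves the dependence on $C$ exponentially.

**Class sums.** Consider two datasets on a line, each with $n$ records per class and $n$ even. In the first, class 1 is split equally between $-3$ and $1$, and class 2 sits at $2$. In the second, class 1 sits at $-1$, and class 2 is split equally between $1$ and $3$.

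Under the map $x\mapsto(x/5,1/2)$, both datasets lie in the unit ball and are separable with constant margin. They have the same class sums and counts, but they give the point $1$ opposite labels. Any rule that uses only sums and counts therefore has $\mathbb E\,e_1\ge n/4$ on one of them.

## 6 Related Work

**Private learning with many classes.** The exponential mechanism learns one finite family (Kasiviswanathan et al., 2011). Bun et al. (2021) reduce private multiclass learning to binary learning, with guarantees on the total error.

The closest question is that of Bun et al. (2016), who learn $k$ concepts from shared records. They prove that the sample cost is $\Omega(k)$ under pure privacy, and $\widetilde\Omega(\sqrt k)$ for agnostic learning under approximate privacy. Their records may be positive for many concepts. Proposition 4 shows that this is essential for improper learning of finite families.

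Relative-error query release (Ghazi et al., 2025) can estimate every $e_c(h)$ at once. Its polylogarithmic additive error requires approximate privacy and a finite domain. That error grows as $\sqrt{\log|\mathcal X|}/\zeta$ and comes with a multiplicative factor $1\pm\zeta$. Theorem 2 has none of these restrictions.

**Rare groups and sequences of corrections.** Privacy is known to harm rare subpopulations (Bagdasaryan et al., 2019; Feldman, 2020). Tosh & Hsu (2022) and Globus-Harris et al. (2022) build predictors by successive corrections on groups, and Zhang et al. (2026) add noise to this process. Their groups are defined by features, so a correction can be confined to one group. Our groups are defined by the unknown label. Fitzsimons (2026) obtains pure privacy for query release by sampling a whole transcript of updates, using a different construction. Our cancellation step is the one in the majority algorithm of Boyer & Moore (1991).

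**Margins and standard tools.** Noisy perceptrons go back to Blum et al. (2005). Dimension-free private margin bounds for binary classification are due to Nguyen et al. (2020), Bassily et al. (2022) and Wang et al. (2025). The last of these gives $\widetilde O(\gamma^{-2}/\varepsilon+r/\gamma)$ training errors with $r$ outliers. Theorem 6 gives a bound of this form to all classes at once.

The proof of Theorem 6 uses Novikoff's (1962) perceptron argument and a potential in the style of Blackwell (1956). It also uses the observation that noise matters only through its inner products with data (Jain & Thakurta, 2014). Corollary 3 uses the Gaussian posterior of Langford & Shawe-Taylor (2002), the representation argument of Beimel et al. (2013), and boosting (Freund & Schapire, 1997). Our lower bounds use standard packing arguments.

## 7 Conclusion and Limitations

For finite detector families, one private classifier that may abstain gives every class nearly the worst-case one-vs-rest guarantee that it would get from the whole budget.

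We know no efficient sampler for the two cancellation mechanisms. The perceptron is polynomial, but it uses and stores about $\bar N^2\rho$ rounds. Theorem 5 holds in expectation for each class, and we do not know whether its overhead $\Lambda$ is necessary. We report no experiments, and our bounds are uninformative for classes with only a handful of records.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked.

## A Proofs of the Upper Bounds

### A.1 Appending one instruction

Write $\omega\cdot(c,h)$ for $\omega$ followed by $(c,h)$. The energy saved by this instruction is

$$\Gamma_\omega(c,h)=\mathcal E(\omega)-\mathcal E(\omega\cdot(c,h)).$$

**Lemma 9** (No instruction saves much energy). *Let $\omega\sim P_D$. With probability at least $1-\beta$, for all $c$ and $Q$,*

$$\mathbb E_{h\sim Q}\Gamma_\omega(c,h)\le\mathrm{KL}(Q\|\nu_c)+\log(2C/\beta).$$

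*For fixed $c$ and $Q$, the mean of the left side is at most $\mathrm{KL}(Q\|\nu_c)+\log2C$.*

*Proof.* Draw a program from $\Pi$ and append an independent random instruction. The law of the result is $2\Pi$ restricted to nonempty programs. Hence

$$\frac1C\sum_c\iint e^{-\mathcal E(\omega\cdot(c,h))}\,\nu_c(dh)\,\Pi(d\omega)\le2\int e^{-\mathcal E}\,d\Pi.$$

Put $V(\omega)=\sum_c\int e^{\Gamma_\omega(c,h)}\nu_c(dh)$. Dividing the display by $\int e^{-\mathcal E}d\Pi$ gives $\mathbb E_{P_D}V\le2C$.

For every $\omega$, $c$ and $Q$, the variational formula for KL divergence gives

$$\mathbb E_Q\Gamma_\omega(c,h)\le\mathrm{KL}(Q\|\nu_c)+\log V(\omega).$$

Markov's inequality proves the first claim, and Jensen's inequality proves the second. □

*Proof of Theorem 2.* For a set of classes $S$, we have $\sum_c\ell_c(\mathbf 1\{c\in S\},y)=|S\triangle\{y\}|$.

The first step of $(c,h)$ changes only the term of class $c$. Summed over records, it changes the total by $e_c(h)-e_c(f^\omega)$. The second step replaces a two-element set, whose loss is $1$ or $3$, by the empty set, whose loss is $1$. Thus

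$$\Gamma_\omega(c,h)\ge\frac\varepsilon2\big[e_c(f^\omega)-e_c(h)\big].$$

Lemma 9 now gives Equation (6) and its version in expectation. A point mass $Q$ gives Equation (7). □

*Proof of Proposition 4.* Change the second step so that it empties $S$ whenever $\theta(S)=\sum_{c\in S}\theta_c\ge s$. For a record with label set $Y$, the total cost is $\theta(S)-|S\cap Y|$ plus a term that does not depend on $S$.

This expression is nonnegative when $\theta(S)\ge s$, so emptying never increases it. After every instruction it lies in $[-s,s]$. Take $\psi_\omega$ to be $\varepsilon/(2s)$ times the expression, and apply Proposition 1 and Lemma 9 as above. □

### A.2 Choices of prior

*Proof of Corollary 3.* For (a), let $Q$ draw $w\sim\mathcal N(\sqrt{2\log\bar N}\,u,I_d)$. Its divergence from the prior is at most $\|u\|_2^2\log\bar N$. By the Gaussian tail bound, a record with $\chi_c(y_i)u^\top x_i\ge1$ is misclassified with probability at most $1/\bar N$. These records contribute at most one to $e_c(Q)$.

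Part (b) is Equation (7) with $|H_c|\le GM^K$.

For (c), let $\mu$ be the learner's output law on one fixed sample of size $m$. Consider any distribution labeled by some $h\in H_c$. By group privacy, $\mu$ gives probability at least $e^{-m}/2$ to detectors with error at most $1/4$ on it. Let $\nu_c$ be the law of the majority vote of $r=\lceil7\log\bar N\rceil$ independent draws from $\mu$.

Fix $h\in H_c$ and reveal the draws in order. Give $x_i$ weight $3^{-g_i/2}$, where $g_i$ is the number of agreements with $h(x_i)$ so far minus the number of disagreements. Conditional on the past, the next draw has weighted error at most $1/4$ with probability at least $e^{-m}/2$. In that case it multiplies the total weight by at most

$$\tfrac34\,3^{-1/2}+\tfrac14\,3^{1/2}=\sqrt3/2.$$

If this happens all $r$ times, the total weight ends below one. Every $g_i$ is then positive, so the vote equals $h$ on the data. Let $Q$ be $\nu_c$ conditioned on this equality. Then $e_c(Q)=e_c(h)$ and $\mathrm{KL}(Q\|\nu_c)\le r(m+\log2)$. □

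### A.3 Population risk

*Proof of Equation (8).* Let $(x,y)$ be a fresh record, and let $f'$ be trained on $D+(x,y)$. Privacy and exchangeability give

$$\mathbb E\,\ell_c(f_c(x),y)\le e^\varepsilon\,\mathbb E\,\ell_c(f'_c(x),y)=\frac{e^\varepsilon}{N+1}\,\mathbb E\,e_c(f').$$

Apply Theorem 2 in expectation to these $N+1$ records. □

**Lemma 10** (Merging at different temperatures). *Fix the candidates and the levels $j(c)$. Run the merging stage on $n$ i.i.d. tagged records. For every class $c$ and each of its candidates $h$,*

$$\mathbb E\,R_c(f)\le(1+32\eta_c)R_c(h)+\frac{2\Lambda}{\eta_c(n+1)}.\tag{11}$$

*Proof.* Let $D$ be the sample, let $\omega\sim P_D$, and let $(x,y)$ be an independent record. At most one mass is positive at $x$, and $e^{3\varepsilon_j}\le2$. Hence $\psi_\omega(x,y,j)\in[-\varepsilon_j,2\varepsilon_j]$. By Proposition 1,

$$W_j=\frac{dP_{D+(x,y,j)}}{dP_D}(\omega)\in[e^{-3\varepsilon_j},e^{3\varepsilon_j}].$$

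For each class $b$, put $A_b=W_{j(b)}a_b(y)$ and $g_b=e^{6\eta_b}-1$. If $y\ne b$, then $A_b\in[1,e^{6\eta_b}]$. If $y=b$, then $A_b\in[-1,-e^{-6\eta_b}]$. In both cases,

$$-\chi_b(y)\le A_b\le-\chi_b(y)+g_b.\tag{12}$$

Let $\Delta_b$ be the change in $m_b(x)$ caused by appending $(c,h)$ to $\omega$. Apply Lemma 9 in expectation to a sample of $n+1$ tagged records, with $Q$ the point mass at $h$. The expected increase in energy is at least $-\log(2C(J+1))$.

By exchangeability, this increase is $n+1$ times the contribution of the last record. We change measure to $P_D$ and average over that record's tag, which gives

$$-\log\big(2C(J+1)\big)\le\frac{n+1}{J+1}\,\mathbb E\sum_bA_b\Delta_b.\tag{13}$$

We bound the sum pointwise, treating the two steps of the instruction separately.

Cancellation subtracts the same amount $\xi\ge0$ from the masses of $c$ and of some $b\ne c$. By Equation (12), it contributes

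$$-\xi(A_c+A_b)\le\xi\big(\chi_c(y)+\chi_b(y)\big)\le0.$$

The last inequality holds because $y$ equals at most one of $b$ and $c$.

Overwriting changes $m_c(x)$ by $\eta_c(h(x)-f_c(x))$. Write $\ell_h=\ell_c(h(x),y)$ and $\ell_f=\ell_c(f_c(x),y)$. Since $|h(x)-f_c(x)|\le\ell_h+\ell_f$, Equations (1) and (12) bound its contribution by

$$\eta_c\big[\ell_h-\ell_f+g_c(\ell_h+\ell_f)\big].$$

The record $(x,y)$ is independent of $\omega$. Equation (13) therefore yields

$$(1-g_c)\,\mathbb E\,R_c(f)\le(1+g_c)R_c(h)+\frac{\Lambda}{\eta_c(n+1)}.$$

Finally, $\eta_c\le1/16$ implies $g_c\le8\eta_c\le1/2$. Dividing by $1-g_c$ proves the lemma. □

*Proof of Theorem 5.* **Privacy.** Fix the routing and the tags. An added record enters only one stage. The first stage costs $\sum_j\varepsilon_j\le\varepsilon$. The second costs $\varepsilon$, because its vector of errors has $\ell_1$ sensitivity two. The third costs at most $3\varepsilon_0\le\varepsilon$. Averaging over the routing and tags preserves $\varepsilon$-DP.

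**Candidates.** By Hoeffding's inequality, all three parts have at least $N/4$ records except with probability $3e^{-N/72}=O(1/N)$. Risks are at most one, so we may condition on such a routing. The parts are then independent i.i.d. samples.

Fix $c$ and $Q$, and put $R=R_c(Q)$. Since $\Lambda\ge\log2C$, Equation (8) gives

$$\mathbb E\,R_c(f^j)\le R+2\varepsilon_jR+O\left(\frac k{\varepsilon_jN}\right).\tag{14}$$

We have $k\ge1$ and $\varepsilon_J\le1/N$. Thus $\min\{\varepsilon_0,\sqrt{k/(NR)}\}$, read as $\varepsilon_0$ when $R=0$, is within a factor of two of some $\varepsilon_j$. It follows that

$$\mathbb E\min_jR_c(f^j)\le R+O\left(\sqrt{\frac{Rk}N}+\frac k{\varepsilon N}\right).\tag{15}$$

**Temperatures.** Condition on the first stage. Put $r=R_c(f^0)$ and $\mu=N_2r$, where $N_2$ is the size of the second part. Write $X=\max\{\widehat e_c,0\}$. The binomial variance and the Laplace first moment give

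$$\mathbb EX\le\mu+2/\varepsilon,\qquad\mathbb E|\widehat e_c-\mu|\le\sqrt\mu+2/\varepsilon.$$

The rule for $j(c)$ implies

$$\frac\Lambda{\eta_c}\le\frac{16\Lambda}\varepsilon+2\sqrt{\Lambda X},\qquad\eta_c\mu\le\sqrt{\Lambda X}+\varepsilon_JX+|\widehat e_c-\mu|.$$

For the first inequality, either $j(c)=0$ or $(2\eta_c)^2X>\Lambda$. For the second, either $\eta_c^2X\le\Lambda$ or $j(c)=J$, and $\mu\le X+|\widehat e_c-\mu|$. Since $\varepsilon_J\mathbb EX\le1$, Jensen's inequality shows that both right sides have mean $O(\sqrt{\Lambda\mu}+\Lambda/\varepsilon)$.

**Merging.** Apply Lemma 10 to the candidate of least risk, whose risk is at most $r$. Conditional on the first stage, we obtain

$$\mathbb E\,R_c(f)\le\min_jR_c(f^j)+O\left(\sqrt{\frac{\Lambda r}N}+\frac\Lambda{\varepsilon N}\right).$$

Equation (14) gives $\mathbb Er\le2R+O(k/(\varepsilon N))$. Average over the first stage, and use Jensen's inequality, Equation (15), $\Lambda\le k$ and $\varepsilon\le1$. This proves Equation (9). □

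### A.4 The priority perceptron

**Lemma 11** (Two detectors account for the loss). *In every round, every record satisfies*

$$\sum_c\lambda_c\,\ell_c(q_c(x_i),y_i)\le\sum_{c\in B_i}\lambda_c.$$

*Proof.* Write $S=S(x_i)$, $y=y_i$ and $A=\mathrm{top}(S)$. It suffices to bound the left side by the priorities of at most two distinct members of $S\triangle\{y\}$. There are four cases.

- If $y\notin S$, the left side is at most $\lambda_y+\max_{c\in S}\lambda_c$, where an empty maximum is zero.
- If $S=\{y\}$, it is zero.
- If $A=\{y,a\}$ with $a\ne y$, it equals $(\lambda_y+\lambda_a)q_a(x_i)=\lambda_a$.
- If $y\in S\setminus A$, write $A=\{a,b\}$ with $\lambda_a\ge\lambda_b\ge\lambda_y$. The left side is at most $\lambda_y+\lambda_a\le\lambda_b+\lambda_a$. □

*Proof of Theorem 6.* **Privacy.** Consider one record's contribution to Equation (5) before division by $T$. Its weight updates have total squared norm at most two. Its loss vector and the indicator of $B_i$ are nonnegative, each with squared norm at most two. Their difference therefore has squared norm at most four.

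Each round is thus a Gaussian mechanism with squared sensitivity $6/T^2$ and variance $\sigma^2/T$. It is $3/(T\sigma^2)$-zCDP. Adaptive composition over $T$ rounds gives $\rho$-zCDP (Bun & Steinke, 2016).

**Priorities.** Let $Z_c$ be the sum over records in the update of $b_c$. Then $|Z_c|\le N$, and Lemma 11 gives $\sum_c\lambda_cZ_c\le0$. The choice of $T$ ensures $|\alpha Z_c/T|\le1$ and $N^2/T\le\sigma^2/2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, the next priorities satisfy

$$\mathbb E\Big[\sum_c\lambda'_c\,\Big|\,\text{past}\Big]\le e^{\alpha^2\sigma^2/(2T)}\Big(1+\frac{\alpha^2N^2}{T^2}\Big)\sum_c\lambda_c\le e^{L/T}\sum_c\lambda_c.$$

The final priorities have expected sum at most $Ce^L$. By Markov's inequality, all final values obey $b_c\le2\sigma\sqrt L$, except with probability $Ce^{-L}$. The total noise added to each $b_c$ is $\mathcal N(0,\sigma^2)$. It is at least $-\sigma\sqrt{2L}$ for every $c$, except with probability $Ce^{-L}$.

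Let $r_{ct}=\#\{i:c\in B_i\}$ in round $t$, and let $U_c=T^{-1}\sum_tr_{ct}$. The loss is affine in the prediction, so the noiseless increments of $b_c$ sum to $e_c(f)-U_c$. On the two events above,

$$e_c(f)\le U_c+(2+\sqrt2)\sigma\sqrt L\le U_c+\tau.\tag{16}$$

**Detectors.** Write $w_c=v_c+\zeta_c$, where $\zeta_c$ is the accumulated noise. For fixed $i$ and $c$, the process $-\chi_c(y_i)\zeta_c^\top x_i$ is a Gaussian random walk with total variance at most $\sigma^2$. By Doob's exponential maximal inequality, all these walks stay below $\sigma\sqrt{2L}$, except with probability $NCe^{-L}$. The three failure probabilities sum to at most $\beta$.

If $c\in B_i$, then $\chi_c(y_i)w_c^\top x_i\le0$, and so $\chi_c(y_i)v_c^\top x_i\le\sigma\sqrt{2L}$. Round $t$ therefore increases $\|v_c\|_2^2$ by at most

$$2\sigma\sqrt{2L}\,\frac{r_{ct}}T+\frac{r_{ct}^2}{T^2}\le\tau\,\frac{r_{ct}}T,$$

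where we used $N/T\le\sigma$ and $L\ge1$. At the end, $\|v_c\|_2^2\le\tau U_c$.

For every $u$, the definition of the hinge loss gives $u^\top v_c\ge U_c-\mathcal L_c(u)$. By Cauchy–Schwarz,

$$U_c\le\mathcal L_c(u)+\|u\|_2\sqrt{\tau U_c}.$$

Solving this quadratic inequality gives $\sqrt{U_c}\le\sqrt{\mathcal L_c(u)}+\|u\|_2\sqrt\tau$. Substituting into its right side and using Equation (16) proves Equation (10). □

## B Proofs of the Lower Bounds

We use two standard facts. For datasets $r$ additions or removals apart, the output laws have KL divergence at most $r\varepsilon$ under $\varepsilon$-DP and $r^2\rho$ under $\rho$-zCDP (Bun & Steinke, 2016). Also, the mutual information between input and output is at most the mean divergence of the output law from any fixed law.

### B.1 One class alone

*Proof of Proposition 7.* For (a), take orthonormal vectors $v_0$ and $v_{gj}$, with $g\in[m]$ and $j\in[G]$. Include $n$ copies of each point $x_{gj}=(v_0+v_{gj})/\sqrt2$.

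Choose $z$ uniformly from $[G]^m$. Give $x_{gj}$ label 1 if $j=z_g$, and label 2 otherwise. These labelings form $H_1$. The vector

$$u=\sqrt2\Big(2\sum_gv_{gz_g}-v_0\Big)$$

satisfies $u^\top x_i=\chi_1(y_i)$ and $\|u\|_2^2=8m+2\le10m$.

Fix $g$ and the other coordinates of $z$. Relabeling all of group $g$ as class 2 takes $2n$ additions or removals, and the result does not depend on $z_g$. The output therefore carries at most $2n\varepsilon$ or $4n^2\rho$ nats about $z_g$. By the choice of $n$, this is at most $(\log G)/4$.

Let $\widehat z_g$ maximize $f_1(x_{gj})$ over $j$. Since $G\ge16$, Fano's inequality gives $\Pr(\widehat z_g\ne z_g)\ge1/2$. On this event, group $g$ contributes at least

$$n\big[1-f_1(x_{gz_g})+f_1(x_{g\widehat z_g})\big]\ge n$$

to $e_1(f)$. Summing over $g$ proves the claim.

For (b), give each of $m$ points mass $p=1/(4\varepsilon N)$ and an independent uniform label in $\{1,2\}$. Put the remaining mass on one further point with label 2. The family consists of these $2^m$ labelings.

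Flipping one point's label changes the sample by $2Np$ additions or removals in expectation. Each moves the output law by at most $\varepsilon$ in total variation, so the two output laws are within $1/2$. The error at that point, averaged over its label, is at least $1/4$. The expected risk is therefore at least $mp/4$. □

### B.2 One detector per class

*Proof of Proposition 8.* Put $m=C-1$, and let $\mathcal X=\{0,1\}^m\cup\{p_1,\dots,p_m\}$. For $c\le m$, the two detectors in $H_c$ equal $x_c$ and $1-x_c$ on the cube. Both equal one at $p_c$ and zero at the other extra points. Let $H_C$ contain only the indicator of the cube.

For uniform $z\in\{0,1\}^m$, the dataset contains $(p_c,c)$ for every $c\le m$ and $n$ copies of $(z,C)$. Every class has an error-free detector. Let $\widehat z_c$ be the value of coordinate $c$ at which $h_c$ vanishes. Then $e_c(h_c)=n\mathbf 1\{\widehat z_c\ne z_c\}$.

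Removing the $n$ copies leaves a fixed dataset. Hence $I(z;\widehat z)$ is at most $n\varepsilon$ or $n^2\rho$, which is at most $m/8$.

Let $\bar p$ be the average probability of a coordinate error, and let $H_{\mathrm b}$ be the binary entropy in nats. Fano's inequality and concavity give $I(z;\widehat z)\ge m[\log2-H_{\mathrm b}(\bar p)]$. Since $\log2-H_{\mathrm b}(1/4)>1/8$, we must have $\bar p>1/4$. □
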